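# Optimal cavity closures of the Master Equation for local relaxation near the spin-glass transition on random trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Glauber dynamics of Ising spins on trees. We ask how accurate a closure of the Master Equation by differential equations can be if, as in the scheme of Aurell, Machado Pérez and Mulet, its messages never travel back along an edge. Accuracy is measured by the multiplicative error in the Laplace transform of the linear relaxation function of one spin around equilibrium.

For the $\pm J$ Viana–Bray model on a typical Poisson tree, at or above the spin-glass temperature, the smallest possible error is of order $\ell^{1/(2n)}$. Here $\ell$ is the correlation length and $n$ counts the variables on the spin and its incoming edges. The published scheme has an error at least of order $\ell$. Giving its end node a self-consistent rate, which lets information return, keeps the error bounded.

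## 1. Introduction

Spins in a disordered magnet, neurons in a network and individuals in an epidemic can all be modelled as discrete variables that change state at rates set by a few neighbours. For Ising variables, the probability of a configuration $\sigma$ then obeys the Master Equation

$$\frac{dP(\sigma)}{dt}=\sum_i\big[r_i(\sigma^i)P(\sigma^i)-r_i(\sigma)P(\sigma)\big],\tag{1}$$

where $\sigma^i$ is $\sigma$ with spin $i$ reversed. The equation for one spin involves its neighbours, their equations involve further spins, and so on. A practical theory has to close this hierarchy.

Aurell, Machado Pérez and Mulet [1] obtained a closure from the dynamic cavity method. In their tests it improves on the earlier cavity master equation [2] for ferromagnets, but it remains unsatisfactory for the Viana–Bray spin glass [3] at low temperature. They suggest two remedies: a better representation of histories in the messages, and replica symmetry breaking.

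Their scheme has a structural feature that is independent of how histories are represented. The message from $i$ to $j$ is computed in a graph where $j$ is an *end node*, so it receives nothing from behind $j$. Our goal is to determine what this feature costs, whatever variables the messages carry and whatever smooth differential equations they obey.

We do so for the relaxation of one spin after a weak field on it is switched off. The main result, Theorem 2, concerns the $\pm J$ model on a random tree at or above the spin-glass temperature. With $n$ variables at the spin, the best possible multiplicative error is of order $\ell^{1/(2n)}$, where $\ell$ is the correlation length. A bounded error therefore takes of order $\log\ell$ variables. With feedback through the end node, three variables per edge suffice.

Section 2 defines the class of closures and the error. Section 3 reduces the problem to rational approximation and presents two schemes. Section 4 treats the Ising chain and the Viana–Bray model, and Section 5 concludes. The longer derivations are in the appendices.

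## 2. Dynamic cavity method

### 2.1. Definition of a cavity closure

The interaction graph is a tree with root $o$. The couplings are $J_{ij}=\pm J$, and $\theta=\tanh\beta J>0$. With fields $h_i$ measured in units of temperature, the Glauber rates are

$$r_i(\sigma_i,\sigma_{\partial i})=\tfrac12\Big[1-\sigma_i\tanh\Big(h_i+\beta\sum_{j\in\partial i}J_{ij}\sigma_j\Big)\Big].\tag{2}$$

On a tree the signs of the couplings can be absorbed into the spins. In the proofs we therefore take $J_{ij}=J$.

An exact cavity message is a law on pairs of histories. The closure of [1] keeps only its final-time marginal $p_{i\to j}(\sigma_i,\sigma_j)$. This evolves as a four-state Markov chain,

$$\frac{d}{dt}p_{i\to j}(\sigma_i,\sigma_j)=-\sum_{s=\pm1}s\Big[\rho_{i\to j}(s\sigma_i,\sigma_j)\,p_{i\to j}(s\sigma_i,\sigma_j)+r_j^{\rm end}(s\sigma_j,\sigma_i)\,p_{i\to j}(\sigma_i,s\sigma_j)\Big].\tag{3}$$

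Here $r_j^{\rm end}$ is the rate (2) that $j$ would have if $i$ were its only neighbour, and

$$\rho_{i\to j}(\sigma_i,\sigma_j)=\sum_{\sigma_{\partial i\setminus j}}r_i(\sigma_i,\sigma_{\partial i})\prod_{k\in\partial i\setminus j}p_{k\to i}(\sigma_k\mid\sigma_i).\tag{4}$$

The output $P_i(\sigma_i)$ follows a two-state master equation. Its rate is the average (4) taken over all the neighbours of $i$.

We keep only the dependency structure of these equations.

**Definition.** A *cavity closure* places a real vector $x_{i\to j}$ on each directed edge and a real vector $y_i$ on each site, with dimension zero allowed. It predicts the magnetizations $m_i$ through

$$\begin{aligned}\dot x_{i\to j}&=F_{i\to j}\big(x_{i\to j},(x_{k\to i})_{k\in\partial i\setminus j};h_i,h_j\big),\\ \dot y_i&=G_i\big(y_i,(x_{k\to i})_{k\in\partial i};h_i\big),\\ m_i&=O_i\big(y_i,(x_{k\to i})_{k\in\partial i}\big).\end{aligned}\tag{5}$$

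The maps are continuously differentiable. They may depend in any way on the whole tree, the couplings and the temperature.

The *root variables* are the components of $y_o$ and of all the $x_{k\to o}$. Their number $n$ is the *size* of the closure. We assume that a zero-field fixed point is given, and that the Jacobian of the root equations with respect to the root variables is stable there.

The closures of [1] and [2] both have this form. That of [1] has size $3|\partial o|+1$.

### 2.2. Main problem

Let the system be stationary in a small field $h$ on the root, and remove the field at time zero. The *relaxation function* is

$$C(t)=\partial_h m_o(t)\big|_{h=0}.$$

A closure, started from its own fixed point in the field, predicts a function $\widetilde C(t)$ in the same way. A hat denotes the Laplace transform, so $z\widehat C(z)$ is the average of $C$ over times of order $1/z$.

Let $\mu$ be the zero-field Gibbs measure, with inner product $\langle f,f'\rangle=\mu(ff')$ and norm $\|\cdot\|$. Let $Q_xf=f-\mu(f\mid\sigma_y,\,y\ne x)$, which is an orthogonal projection. The generator of the dynamics is $-\sum_xQ_x$, and its Dirichlet form is $\mathcal E(f)=\sum_x\|Q_xf\|^2$. The initial density relative to $\mu$ is $1+h\sigma_o+o(h)$, so

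$$\widehat C(z)=\Big\langle\sigma_o,\Big(z+\sum_xQ_x\Big)^{-1}\sigma_o\Big\rangle=\sup_{f\neq0}\frac{\langle\sigma_o,f\rangle^2}{z\|f\|^2+\mathcal E(f)}.\tag{6}$$

For functions $\varphi$ and $g>0$ on $(0,\infty)$, define the *distortion*

$$\Lambda(\varphi,g)=\frac{\sup_{z>0}\varphi(z)/g(z)}{\inf_{z>0}\varphi(z)/g(z)},\tag{7}$$

with $\Lambda=\infty$ unless the infimum is positive. If $\varphi$ is within a factor $B$ of $g$ everywhere, then $\Lambda\le B^2$. On positive functions, $\log\Lambda$ is symmetric and satisfies the triangle inequality.

The distortion of a closure is $\Lambda(\widehat{\widetilde C},\widehat C)$. The problem is to find its smallest value at size $n$.

## 3. Closure schemes

Earlier improvements of dynamic cavity closures enlarge the messages. They retain several past time steps [4], larger groups of spins [5], or a matrix product representation of the history [6]. The last approach is not of the form (5), and we make no claim about it. We know of no earlier lower bound that covers the whole class (5).

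Our starting point is that in (5) a field on the root cannot reach a message directed towards the root, unless that message ends at the root. The other inward messages stay at their fixed values, and the outward messages never enter the root equations. The $n$ root variables thus obey a closed system.

Linearizing that system gives $\widetilde C(t)=\mathsf c^{T}e^{t\mathsf A}\mathsf b$ for a stable $n\times n$ matrix $\mathsf A$. Hence

$$\widehat{\widetilde C}\in\mathcal R_n:=\{p/q:\ p,q\text{ real polynomials},\ \deg p<\deg q\le n\}.\tag{8}$$

In both models below, the function to be approximated has the shape

$$g_\ell(z)=\big[(z+\ell^{-2})(z+1)\big]^{-1/2},\qquad\ell\ge1.\tag{9}$$

**Proposition 1.** *For all $\ell\ge1$ and $n\ge1$,*

$$\tfrac17\,\ell^{1/(2n)}\le\inf_{\varphi\in\mathcal R_n}\Lambda(\varphi,g_\ell)\le\ell^{1/(2n)}.\tag{10}$$

*The upper bound holds for a function $\sum_{a=1}^n w_a/(z+\lambda_a)$ with $\lambda_a=\ell^{-(2a-1)/n}$ and positive weights of sum one.*

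This is a form of Zolotarev's classical problem, and we do not claim it as new. Appendix A gives a short proof, using Gonchar's condenser argument [7] and geometrically spaced poles in the manner of Newman [8].

**Damped Belief Propagation.** Any such sum is realized by a closure with exact equilibrium. Give each site $i$ at least $|\partial i|$ variables $x_i^a$, with rates $\lambda_i^a>0$ and weights $w_i^a$ of sum one. Divide the indices $a$ into nonempty sets $\mathcal I_{k\to i}$, one for each incoming edge. For $a\in\mathcal I_{k\to i}$ set

$$\dot x_i^a=-\lambda_i^a\Big[x_i^a-w_i^ah_i-\frac{u_{k\to i}}{|\mathcal I_{k\to i}|}\Big],\qquad m_i=\tanh\sum_ax_i^a,\tag{11}$$

where

$$u_{k\to i}=\operatorname{artanh}\big[\tanh(\beta J_{ki})\tanh H_{k\to i}\big],\qquad H_{k\to i}=\sum_{a\notin\mathcal I_{i\to k}}x_k^a+h_k\sum_{a\in\mathcal I_{i\to k}}w_k^a .$$

This has the form (5). At a fixed point $H_{k\to i}=h_k+\sum_{l\in\partial k\setminus i}u_{l\to k}$, which is the Belief Propagation equation. On a finite tree the stationary magnetizations are therefore exact for all fields. The relaxation function is

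$$\widetilde C(t)=\sum_aw_o^a\,e^{-\lambda_o^at}.$$

If $n<|\partial o|$, the same function is obtained by putting the variables in $y_o$ and dropping the terms $u_{k\to o}$, at the price of exact equilibrium.

**A self-consistent end node.** The second scheme leaves the class (5). In (3), make the replacement

$$r_j^{\rm end}\ \longrightarrow\ \rho_{j\to i}.\tag{12}$$

The two messages on an edge now obey the same equation and can be identified. What results is the classical pair approximation; see [9] and the references there.

Consistent pair marginals define a Markov field $\nu_t$ on the tree. Equations (3) and (12) say that the $\nu_t$-mean of every function of one edge evolves according to the exact generator, evaluated in $\nu_t$. Consistency is therefore preserved, and the Gibbs measure in any field is stationary.

Write $\nu_t=\mu\,(1+hf_t+o(h))$, with $f_0=\sigma_o$. The function $f_t$ is a sum of functions of single edges. It is odd by spin-reversal symmetry, so it is linear in the spins. It satisfies $\frac d{dt}\langle f_t,\sigma_i\rangle=-\mathcal E(f_t,\sigma_i)$ for every $i$. Consequently

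$$\widehat C^{\rm pair}(z)=\sup_{f\text{ linear},\,f\ne0}\frac{\langle\sigma_o,f\rangle^2}{z\|f\|^2+\mathcal E(f)}\ \le\ \widehat C(z).\tag{13}$$

## 4. Illustrations

### 4.1. The Ising chain

The first test in [1] is the one-dimensional ferromagnet. Put $\gamma=\tanh2\beta J$. On the infinite chain, Glauber's equations [10], linearized in the fields, read

$$\dot m_i=-m_i+\tfrac\gamma2(m_{i-1}+m_{i+1})+\sqrt{1-\gamma^2}\,h_i.$$

A Fourier transform gives the local dynamic susceptibility

$$\chi(z)=1-z\widehat C(z)=\sqrt{\frac{1-\gamma^2}{(z+1-\gamma)(z+1+\gamma)}}.\tag{14}$$

This is a constant multiple of $g_\ell\big(z/(1+\gamma)\big)$ with $\ell=e^{2\beta J}$.

A closure of size $n$ predicts $\widetilde\chi=\widetilde C(0)-z\widehat{\widetilde C}$, which lies in $\mathcal R_n$. For (11) the prediction is $\sum_a w_o^a\lambda_o^a/(z+\lambda_o^a)$. Up to a constant factor, this is an arbitrary positive combination of the terms $1/(z+\lambda_o^a)$. Proposition 1 thus gives

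$$\tfrac17e^{\beta J/n}\le\inf_{\text{size }n}\Lambda(\widetilde\chi,\chi)\le e^{\beta J/n}.\tag{15}$$

The size must grow in proportion to $\beta J$ if the susceptibility is to remain accurate. The scheme (12) gives (14) exactly, because on a chain the generator preserves linear functions.

### 4.2. The Viana–Bray model

Consider a Galton–Watson tree whose offspring number $d$ has mean $c>1$ and satisfies $\mathbb E\,a^d<\infty$ for every $a>0$. The Poisson case is the local limit of the Erdős–Rényi graphs used in [1].

Cut the tree at depth $R\ge1$, with free boundary. The spin-glass temperature is given by $c\theta^2=1$. We assume $c\theta^2\le1$ and define the correlation length

$$\ell=\min\{R,\ (1-c\theta^2)^{-1}\}.\tag{16}$$

In particular $\ell=R$ at the transition. No exact solution is available, so we first determine the relaxation function up to constants.

**Theorem 1.** *For each $\delta>0$ there is a constant $A$, depending only on $\delta$ and the offspring law, with the following property. Fix $R\ge1$ and $0<\theta\le c^{-1/2}$, and condition the uncut tree to be infinite. With probability at least $1-\delta$,*

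$$A^{-1}g_\ell(z)\le\widehat C^{\rm pair}(z)\le\widehat C(z)\le A\,g_\ell(z)\qquad\text{for all }z>0.\tag{17}$$

The proof is in Appendix B. Equation (17) is the Laplace form of a decay $t^{-1/2}$ cut off at times of order $\ell^2$. That decay has long been predicted for mean-field spin glasses [11]; see [12] for a perturbative treatment of the Bethe lattice.

The closest rigorous results that we know in the literature concern the spectral gap on regular trees. It is bounded below above the transition [13], and at the transition its inverse lies between order $R^2$ and an unspecified power of $R$ [14]. Here we need every time scale, uniformly near the transition, on trees of unbounded degree.

**Theorem 2.** *In the setting of Theorem 1 there is a constant $B$, depending only on $\delta$ and the offspring law, such that the following hold together with probability at least $1-\delta$.*

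1. *For every $n\geq1$, every cavity closure of size $n$ has distortion at least $B^{-1}\ell^{1/(2n)}$.*
2. *For every $n\ge1$, some cavity closure of size $n$ has distortion at most $B\,\ell^{1/(2n)}$. For $n\ge|\partial o|$ it can be taken to be (11), which has exact equilibrium.*
3. *The closure of [1] has distortion at least $B^{-1}\ell$.*
4. *The scheme (12) has distortion at most $B$.*

*Proof.* Apply Theorem 1 with $\delta/2$. On its event, $\Lambda(\widehat C,g_\ell)\le A^2$. Parts 1 and 2 follow from (8), Proposition 1 and the construction (11). Part 4 is immediate from (17).

For part 3, detailed balance shows that in the field $h$ the fixed point of (3) has

$$p_{k\to o}\propto e^{\beta J\sigma_k\sigma_o+h\sigma_o},\qquad P_o\propto e^{h\sigma_o}.$$

The other inward messages are $(1+\theta\sigma_i\sigma_j)/4$. Thus $\widetilde C(0)=1=C(0)$, and $\widehat{\widetilde C}/\widehat C\to1$ as $z\to\infty$.

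The root Jacobian is block triangular. Its diagonal blocks are generators of irreducible chains, restricted to vectors of sum zero, so it is stable. The root equations depend only on $\theta$ and the first two generations, and they are continuous in $\theta\in[0,c^{-1/2}]$.

Hence $|\widehat{\widetilde C}(0)|\le A'$ with probability at least $1-\delta/2$, for a constant $A'$ independent of $\theta$ and $R$. On the other hand, (17) gives $\widehat C(0)\ge\ell/A$. The distortion is therefore at least $\ell/(AA')$. ∎

## 5. Conclusions

We have found the best accuracy with which a cavity closure of size $n$ can describe the linear relaxation of one spin. For the $\pm J$ model on random trees, at or above the transition, it is of order $\ell^{1/(2n)}$. The closure of [1] can be improved from at least order $\ell$ to this value at the same size, and no further within its class.

The obstruction already appears where the replica symmetric statics is exact. It arises because the root cannot hear the response of the tree to its own motion, and so must generate all the time scales between $1$ and $\ell^2$ itself. The replacement (12) removes it without adding variables.

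The results have several limitations. They concern trees and linear response around equilibrium, and their constants are not explicit. They do not cover the fully magnetized initial state or the glassy phase simulated in [1]. The optimal closure (11) uses the value of $\ell$, and we have shown it to be optimal only for the observable considered here.

## Appendix A. Derivation of Eq. (10)

**Upper bound.** The case $\ell=1$ is trivial. Otherwise put $s_j=\ell^{-j/n}$ for $0\le j\le2n$, and

$$\varphi(z)=\frac{\prod_{a=1}^{n-1}(z+s_{2a})}{\prod_{a=1}^{n}(z+s_{2a-1})}.$$

Zeros and poles interlace, so the residues are positive. They sum to one because $z\varphi(z)\to1$.

The numbers $\delta_j=\log\frac{z+s_{j-1}}{z+s_j}$ decrease with $j$ and lie in $[0,\frac1n\log\ell]$. Therefore

$$2\log(\varphi/g_\ell)=\delta_1-\delta_2+\dots+\delta_{2n-1}-\delta_{2n}\in[0,\tfrac1n\log\ell].$$

**Lower bound.** Let $\ell>1$ and let $\varphi\in\mathcal R_n$ have finite distortion $\Lambda$. Rescale it so that $1\le\varphi/g_\ell\le\Lambda$.

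The substitution $x^2=(z+\ell^{-2})/(z+1)$ maps $z>0$ to $1/\ell<x<1$. It turns $\varphi/g_\ell=x(z+1)\varphi(z)$ into an odd rational function $\Phi(x)$ of degree at most $2n$.

On the Riemann sphere define the Lipschitz function

$$U(re^{i\alpha})=\big(1-2|\alpha|/\pi\big)\min\{r,1,\Lambda/r\},\qquad|\alpha|\le\pi.$$

Direct integration gives

$$\int|\nabla U|^2=\frac8\pi\Big(\log\Lambda+1+\frac{\pi^2}{12}\Big).$$

By conformal change of variables, the Dirichlet integral of $U\circ\Phi$ is $\deg\Phi$ times this.

Now $U\circ\Phi$ equals $1$ on $(1/\ell,1)$ and $-1$ on $(-1,-1/\ell)$. On each half circle joining these intervals, Cauchy–Schwarz gives $\int|\partial_\alpha(U\circ\Phi)|^2d\alpha\ge4/\pi$. The Dirichlet integral of $U\circ\Phi$ is thus at least $\frac8\pi\log\ell$. Hence

$$\log\ell\le2n\big(\log\Lambda+1+\pi^2/12\big).$$

Since $e^{1+\pi^2/12}<7$, the bound follows. ∎

## Appendix B. Derivation of Eq. (17)

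We bound the memory of a spin by the product of the memories of three separate branches, and then solve the resulting inequality. A cubic memory term is familiar as an approximation in mode-coupling theory [15]. Here it gives a rigorous upper bound.

Throughout, $\kappa\ge1$ denotes constants that depend only on the offspring law and may change from line to line. They are uniform in $R$ and in $\theta\le c^{-1/2}<1$. The symbols $\mathbb E$ and $\|\cdot\|_p$ refer to the unconditioned random tree, and we also allow $R=0$.

### B.1. Notation

A vertex $v$ has depth $|v|$, number of children $d_v$, and subtree $\mathbb T_v$ consisting of $v$ and its descendants. Its ancestors are $v_0=v,v_1,\dots,v_{|v|}=o$. Two vertices are *unrelated* if their subtrees are disjoint. For numbers $Y_x$ attached to the vertices, put

$$[Y]_m=c^{-m}\sum_{|x|=m}Y_x,\qquad W_m=[1]_m.$$

We use two standard facts about the uncut tree [16]. The variable $\sup_mW_m$ has finite moments of all orders. Also $\inf_mW_m>0$ almost surely when the tree is infinite.

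Define a norm by

$$|F|_z^2=\sup_{f\ne0}\frac{\langle F,f\rangle^2}{z\|f\|^2+\mathcal E(f)},$$

so that $\widehat C(z)=|\sigma_o|_z^2$. By Cauchy–Schwarz,

$$F=zF_*+\sum_xQ_xF_x\quad\Longrightarrow\quad|F|_z^2\le z\|F_*\|^2+\sum_x\|Q_xF_x\|^2.\tag{B.1}$$

For neighbours $u,v$ set

$$\xi_{uv}=\frac{\sigma_u-\theta\sigma_v}{1-\theta^2}=\frac{\sigma_u}{1+\theta\sigma_u\sigma_v}.$$

Write $\xi_u=\xi_{uu_1}$ for $u\ne o$, and $\xi_o=\sigma_o$. For $u\neq o$, given the spins outside $\mathbb T_u$, the variable $\xi_u$ has mean zero and variance $(1-\theta^2)^{-1}$. In particular the $\xi_u$ are mutually orthogonal.

For $u\ne o$, run the dynamics only inside $\mathbb T_u$, and define

$$\psi_u(t)=\exp\Big(-t\sum_{x\in\mathbb T_u}Q_x\Big)\xi_u,\qquad K_u(t)=\mu\big(\xi_u\psi_u(t)\mid\text{spins outside }\mathbb T_u\big).$$

By spin-reversal symmetry, $K_u$ does not depend on the conditioning. It is determined by $\mathbb T_u$ and is nonnegative, nonincreasing and at most $\kappa$. Let $\bar K(t)$ be the supremum of $\mathbb EK_u(t)$ over all depths at which $\mathbb T_u$ can be cut.

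Let $\mu^0$ be the Gibbs measure of the isolated tree $\mathbb T_u$. Given $\sigma_{u_1}=1$, the spins in $\mathbb T_u$ have law $\mu^+=(1+\theta\sigma_u)\mu^0$, and $\mu^+(\xi_uf)=\mu^0(\sigma_uf)$. Moreover

$$\|Q_xf\|^2=\min\{\|f-f'\|^2:\ f'\text{ does not depend on }\sigma_x\}.$$

So $\|f\|^2$ and $\mathcal E(f)$ under $\mu^+$ are at least $1-\theta$ times their values under $\mu^0$. By the variational formula, $\widehat K_u$ is at most $(1-\theta)^{-1}$ times the function $\widehat C$ of the isolated tree. Monotonicity of $K_u$ then gives

$$\bar K(t)\le\kappa\sup_R\,z\,\mathbb E\widehat C(z),\qquad z=1/t.\tag{B.2}$$

### B.2. A local identity

Since $\sigma_v-\theta\xi_{uv}=\xi_{vu}$, we may define

$$\eta_v=\sigma_v-\theta\sum_{u\in\partial v}\xi_{uv}=\xi_v-\theta\sum_{u\text{ child of }v}\xi_u.\tag{B.3}$$

**Lemma 1.** *There is a decomposition*

$$\eta_v=\zeta_v+\sum_{S\subset\partial v,\ |S|\ge3}\phi_S(\sigma_v)\prod_{u\in S}\xi_{uv},\tag{B.4}$$

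*where $Q_v\zeta_v=\zeta_v$ and $|\zeta_v|,|\phi_S|\le\kappa^{1+d_v}$. For $|S|=3$ we have $\phi_S=-2\theta^3$.*

*Proof.* The conditional law of $\sigma_v$ given the other spins is proportional to $\Pi=\prod_{u\in\partial v}(1+\theta\sigma_u\sigma_v)$. Expanding the products gives

$$\frac12\sum_{\sigma_v}\Pi\,\eta_v=\sum_{S\subset\partial v,\ |S|\text{ odd}}(1-|S|)\,\theta^{|S|}\prod_{u\in S}\sigma_u=:\Psi.$$

The terms with $|S|=1$ vanish. The function $\zeta_v=\eta_v-\Psi/\Pi$ has conditional mean zero, so $Q_v\zeta_v=\zeta_v$.

Finally, $(1+\theta\sigma_u\sigma_v)^{-1}=1-\theta\sigma_v\xi_{uv}$, so

$$\Pi^{-1}\prod_{u\in S}\sigma_u=\prod_{u\in S}\xi_{uv}\prod_{u\in\partial v\setminus S}(1-\theta\sigma_v\xi_{uv}).$$

Expanding the last product gives (B.4) and the bounds. ∎

### B.3. Products over separate branches

Write $\xi^U=\prod_{u\in U}\xi_u$. A *product term* is a function $G=\phi\,\xi^U$ such that $U$ consists of at least three pairwise unrelated vertices, and $\phi$ depends only on the spins of their strict ancestors. The *top* of $G$ is the last common ancestor of $U$.

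Let $\Omega=\bigcup_{u\in U}\mathbb T_u$. When the spins outside $\Omega$ are frozen, these subtrees evolve independently. Thus

$$F:=\Big(z+\sum_{x\in\Omega}Q_x\Big)^{-1}G=\phi\int_0^\infty e^{-zt}\prod_{u\in U}\psi_u(t)\,dt.$$

In a direct sum of copies of $L^2(\mu)$, define the vector

$$V(G)=\big(\sqrt z\,F,\ (\mathbf 1_{x\in\Omega}\,Q_xF)_x\big).$$

**Lemma 2.** *For any finite family of product terms, $|\sum G|_z\le\|\sum V(G)\|$. Each term satisfies*

$$\|V(G)\|^2=\|\phi\|^2I_U,\qquad I_U=\int_0^\infty e^{-zt}\prod_{u\in U}K_u(t)\,dt.$$

*The vectors $V(G)$ and $V(G')$ are orthogonal if some member of $U$ is unrelated to every member of $U'$. In particular, they are orthogonal if their tops differ.*

*Proof.* The first claim is (B.1). The second follows from $\|V(G)\|^2=\langle F,G\rangle$ and the conditional independence of the subtrees.

Suppose $u\in U$ is unrelated to all of $U'$. Then $\mathbb T_u$ contains no vertex of $\Omega'$ and no ancestor of a member of $U'$. So neither $F'$ nor any $Q_xF'$ with $x\in\Omega'$ depends on the spins in $\mathbb T_u$.

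Given the spins outside $\mathbb T_u$, the function $F$ has mean zero. Hence $\langle F,F'\rangle=0$, and $\langle Q_xF,Q_xF'\rangle=\langle F,Q_xF'\rangle=0$ for $x\in\Omega'$.

If the tops $x,x'$ differ, we may assume that $x'$ is not an ancestor of $x$. Then $\mathbb T_{x'}$ meets the subtree of at most one child of $x$, whereas $U$ meets at least two. This supplies the required $u$. ∎

### B.4. Summing the local terms

**Lemma 3.** *There are numbers $Y_x(z)\ge0$, determined by $\mathbb T_x$ and nonincreasing in $z$, with two properties. First, if $\alpha_m\ge0$ is nonincreasing and $a_v^2\le\alpha_{|v|}c^{-|v|}$, then*

$$\Big|\sum_va_v\eta_v\Big|_z^2\le\sum_m\alpha_m\,[Y(z)]_m.\tag{B.5}$$

*Second, for $1\le p\le2$ and $z\ge0$,*

$$\|Y_x(z)\|_p\le\kappa\Big(1+\int_0^\infty e^{-zt}\bar K(t)^{3/p}dt\Big).\tag{B.6}$$

*Proof.* A term of (B.4) that contains at least three children of $v$ is a product term. The remaining terms in the sum are $-2\theta^3\xi_{v_1v}\,\xi^D$, where $D$ is a pair of children of $v$. We expand their first factor along the path to the root.

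By (B.3),

$$\xi_{v_jv_{j-1}}=\eta_{v_j}+\theta\sum_y\xi_y+\theta\,\xi_{v_{j+1}v_j}.$$

Here $y$ runs over the siblings of $v_{j-1}$, and the last term is absent when $v_j=o$. Every set of three or more neighbours of $v_j$ contains such a sibling. Iterating, and applying Lemma 1 at each $v_j$, we obtain

$$\eta_v=\eta_v^{(0)}+\sum_{j=1}^{|v|}\theta^{j-1}\eta_v^{(j)},$$

where

$$\eta_v^{(0)}=\zeta_v+\sum_U\phi\,\xi^U,\qquad\eta_v^{(j)}=\sum_D\Big(-2\theta^3\zeta_{v_j}\xi^D+\sum_S\phi\,\xi^{D\cup S}\Big).$$

The set $U$ runs over sets of at least three children of $v$, the set $D$ over pairs of children of $v$, and $S$ over nonempty sets of siblings of $v_{j-1}$. The coefficient $\phi$ varies from term to term and is bounded by $\kappa^{1+d_{v_j}}$. Every term of $\eta_v^{(j)}$ without a $\zeta$ is a product term with top $v_j$.

Fix $j\geq0$, and consider $\sum_{|v|\ge j}a_v\eta_v^{(j)}$.

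*Terms containing $\zeta$.* Together they have the form $\sum_x\zeta_xf_x$. For $j=0$ we have $f_x=a_x$. For $j\ge1$,

$$f_x=-2\theta^3\sum_{v:\,v_j=x}a_v\sum_D\xi^D.$$

In both cases $f_x$ does not depend on $\sigma_x$, so $Q_x(\zeta_xf_x)=\zeta_xf_x$. The $\xi^D$ in $f_x$ are mutually orthogonal, because the pairs are distinct and lie in one generation. By (B.1), the squared norm $|\cdot|_z^2$ of these terms is at most

$$\sum_x\sum_{v:\,v_j=x}a_v^2\,\kappa^{1+d_x+d_v}.$$

*Product terms.* Terms with different tops have orthogonal vectors $V$. For $j=0$, so do distinct terms with the same top.

For $j\ge1$, split the terms with top $x$ into $d_x$ groups according to $v_{j-1}$. Within a group, distinct terms differ in $S$ or in $D$. A vertex belonging to only one of the two sets $D\cup S$ is unrelated to every member of the other. Lemma 2 thus gives orthogonality within each group. Cauchy–Schwarz across the groups costs a factor $d_x$.

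Combining the two estimates,

$$\Big|\sum_{|v|\ge j}a_v\eta_v^{(j)}\Big|_z^2\le\sum_x\sum_{v:\,v_j=x}a_v^2\,Y_{x,v},\qquad Y_{x,v}=\kappa^{1+d_x+d_v}\Big(1+\sum I_U\Big).$$

The last sum runs over the product terms of $\eta_v^{(j)}$.

We have $a_v^2\le\alpha_{|x|}c^{-|x|}c^{-j}$, and the weight of $\eta^{(j)}_v$ is at most $\kappa c^{-j/2}$. Cauchy–Schwarz in $j$ proves (B.5) with

$$Y_x=\kappa\sum_{j\ge0}c^{-j/2}\,c^{-j}\sum_{v:\,v_j=x}Y_{x,v}.$$

It remains to prove (B.6). Since $K_u\le\kappa$, we have $\|K_u(t)\|_p\le\kappa\bar K(t)^{1/p}$. For $j\ge1$, keep in each $I_U$ the two factors from $D$ and one factor from $S$. The time integrand in $c^{-j}\sum_vY_{x,v}$ is then at most $e^{-zt}$ times

$$\kappa^{1+d_x}\sum_{y\ne y'}K_y\cdot c^{-j}\sum_{v\in\mathbb T_{y'}:\,v_j=x}\kappa^{d_v}\sum_{u\ne u'}K_uK_{u'}.$$

Here $y,y'$ are children of $x$, and $u,u'$ are children of $v$.

We estimate from the inside, conditioning on the number of summands and using Minkowski's inequality. Distinct subtrees are independent and $d$ has all exponential moments, so

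$$\Big\|\kappa^{d_v}\sum_{u\ne u'}K_uK_{u'}\Big\|_p\le\kappa\bar K^{2/p}.$$

The number of vertices $v$ has $L^p$ norm at most $\kappa c^{j}$. The factor $K_y$ is independent of $\mathbb T_{y'}$. The whole expression therefore has norm at most $\kappa\bar K^{3/p}$, uniformly in $j$.

For $j=0$, keeping three factors in each $I_U$ gives the same bound. The terms without an integral have norm at most $\kappa$ by the same argument. Minkowski's inequality in $t$ and $j$ completes the proof. ∎

We now apply the lemma to the root spin. Let $\Xi_m=\theta^m\sum_{|v|=m}\xi_v$. These functions are orthogonal, and

$$\Xi_0=\sigma_o,\qquad\|\Xi_m\|^2\le\kappa(c\theta^2)^mW_m,\qquad\Xi_m-\Xi_{m+1}=\theta^m\sum_{|v|=m}\eta_v.$$

For any integer $L\ge1$, telescoping gives

$$\sigma_o=\frac1L\sum_{m=1}^L\Xi_m+\sum_{|v|<L}\Big(1-\frac{|v|}L\Big)\theta^{|v|}\eta_v.$$

Use $|F|_z^2\le\|F\|^2/z$ for the first sum and Lemma 3 for the second. This yields

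$$\widehat C(z)\le\kappa\sum_{m=0}^{\min(L,R)}(c\theta^2)^m\Big(\frac{W_m}{zL^2}+[Y(z)]_m\Big).\tag{B.7}$$

### B.5. Solving the inequality

**Lemma 4.** *$\bar K(t)\to0$ as $t\to\infty$, uniformly in $\theta\le c^{-1/2}$.*

*Proof.* This rests on the known impossibility of reconstructing the root at and above the transition [17]. We include the short argument.

Let $X_m=\mu(\sigma_o\mid\sigma_v,\,|v|\ge m)$, which vanishes for $m>R$. For $1\le m\le R$ and a child $u$ of the root, let $X^u$ be the same quantity in the isolated tree $\mathbb T_u$, at depth $m-1$. Put $\pi_\pm=\prod_u(1\pm\theta X^u)$.

Let $\mu_\otimes$ be the product of the Gibbs measures of these isolated trees. Bayes' rule gives the equality in

$$1-\|X_m\|^2=\mu_\otimes\Big(\frac{2\pi_+\pi_-}{\pi_++\pi_-}\Big)\ge\prod_u\big(1-\theta^2\|X^u\|^2\big).$$

For the inequality, average over the independent symmetric signs of the $X^u$. The product $\pi_+\pi_-$ is unchanged by them, and $(\pi_++\pi_-)/2$ has mean one, so Jensen's inequality applies.

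Hence $\mathbb E\|X_m\|^2\le b_m$, where $b_0=1$ and $b_{m+1}=1-\mathbb E(1-b_m/c)^d$. Since $d\ge2$ with positive probability, $1-\mathbb E(1-b/c)^d<b$ for $0<b\le1$. Thus $b_m\to0$.

Let $\tau_m$ be the largest inverse spectral gap of the dynamics on $\{|v|<m\}$, over all boundary conditions, all cuts and all $\theta\le c^{-1/2}$. It is finite almost surely. The conditional Poincaré inequality gives $\langle\sigma_o-X_m,f\rangle^2\le\tau_m\mathcal E(f)$. Therefore

$$z\,\mathbb E\widehat C(z)\le2b_m+2\,\mathbb E\min(1,z\tau_m).$$

Let $z\to0$, then $m\to\infty$, and use (B.2). ∎

**Lemma 5.** *$\bar K(t)\le\kappa(1+t)^{-1/2}$.*

*Proof.* Put $M(t)=1+\int_0^t\bar K^3$. For $t\ge1$ we have $M(t)\le\kappa t$. Since $\bar K$ is nonincreasing,

$$\int_0^\infty e^{-s/t}\bar K(s)^3ds\le2M(t).$$

Take expectations in (B.7) with $z=1/t$, and use (B.6) with $p=1$. We obtain

$$z\,\mathbb E\widehat C(z)\le\kappa\big(L^{-1}+LM(t)/t\big).$$

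Choose $L=\lceil(t/M(t))^{1/2}\rceil$. By (B.2), there is a fixed constant $\kappa_1$ with

$$\bar K(t)\le\kappa_1\big(M(t)/t\big)^{1/2},\qquad t\ge1.\tag{B.8}$$

It follows that $-(M^{-1/2})'\le\frac12\kappa_1^3t^{-3/2}$ almost everywhere. So for $t\ge t_0\geq1$,

$$M(t)^{-1/2}\ge M(t_0)^{-1/2}-\kappa_1^3t_0^{-1/2}.$$

By Lemma 4, $M(t)/t\to0$ uniformly in $\theta$. We can therefore choose $t_0$, independent of $\theta$, with $M(t_0)\le t_0/(4\kappa_1^6)$. Then $M(t)\le t_0/\kappa_1^6$ for all $t$, and (B.8) proves the lemma. ∎

### B.6. Typical trees

Suppose $Y_x\ge0$ is determined by $\mathbb T_x$ and $\|Y_x\|_{4/3}\le\kappa$. We claim that

$$\mathbb E\sup_m[Y]_m\le\kappa.\tag{B.9}$$

Given the first $m$ generations, the $Y_x$ with $|x|=m$ are independent. The von Bahr–Esseen inequality [18] states that $\mathbb E|\sum Z_i|^p\le2\sum\mathbb E|Z_i|^p$ for independent centred variables and $1\le p\le2$. With $p=4/3$ it gives

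$$\mathbb E\big|[Y-\mathbb EY]_m\big|\le\kappa c^{-m/4}.$$

Summing over $m$ and using $\mathbb E\sup_m W_m\le\kappa$ proves (B.9).

For $z\ge1$, equation (17) follows from $(z+1)^{-1}\le\widehat C^{\rm pair}\le\widehat C\le z^{-1}$, where the first bound uses $f=\sigma_o$ in (13). For $z\le1$, put $\ell_z=\min(\ell,z^{-1/2})$, so that $\ell_z/2\le g_\ell(z)\le\ell_z$.

**Upper bound.** By Lemma 5, $\int_0^\infty\bar K^{9/4}\le\kappa$. So (B.6) gives $\|Y_x(0)\|_{4/3}\le\kappa$. Taking $L=\lceil z^{-1/2}\rceil$ in (B.7), we find

$$\widehat C(z)\le\kappa\,\ell_z\sup_m\big(W_m+[Y(0)]_m\big).\tag{B.10}$$

The supremum does not depend on $z$. By (B.9), its mean is at most $\kappa$.

**Lower bound.** Take $L=\lfloor\ell_z\rfloor$ and use $f=\sum_{|v|<L}\theta^{|v|}\sigma_v$ in (13). Level-weighted sums of this kind were used as test functions in [14].

Let $w=e^{-1}\inf_mW_m$, with the infimum taken in the uncut tree. For $m\le\ell-1$ we have $(c\theta^2)^m\ge e^{-1}$. Since $\langle\sigma_v,\sigma_{v'}\rangle=\theta^{\operatorname{dist}(v,v')}$,

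$$s:=\langle\sigma_o,f\rangle=\sum_{m<L}(c\theta^2)^mW_m\ge wL,\qquad\mathcal E(f)\le s.$$

Let $W_x^*=\sup_jc^{-j}\#\{v:v_j=x\}$. Grouping the pairs $v,v'$ by their last common ancestor $x$ gives

$$\|f\|^2\le\sum_{|x|<L}\theta^{2|x|}\Big(\sum_{v\in\mathbb T_x,\,|v|<L}\theta^{2(|v|-|x|)}\Big)^2\le L^3Z,\qquad Z=\sup_m[(W^*)^2]_m.$$

By (B.9), $\mathbb EZ\le\kappa$. Since $zL^2\le1$,

$$\widehat C^{\rm pair}(z)\ge\frac{s^2}{LZ+s}\ge\frac{w^2}{Z+w}\cdot\frac{\ell_z}2.\tag{B.11}$$

The random factors in (B.10) and (B.11) do not depend on $z$. Survival has a fixed positive probability, and on survival $w>0$ almost surely, with a law independent of $\theta$ and $R$. Markov's inequality for $Z$ and for the supremum in (B.10) completes the proof of Theorem 1. ∎

## Bibliography

[1] E. Aurell, D. Machado Pérez and R. Mulet, A closure for the Master Equation starting from the Dynamic Cavity Method, arXiv:2211.09692.

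[2] E. Aurell, G. Del Ferraro, E. Domínguez and R. Mulet, *Phys. Rev. E* **95**, 052119 (2017).

[3] L. Viana and A. J. Bray, *J. Phys. C* **18**, 3037 (1985).

[4] G. Del Ferraro and E. Aurell, *Phys. Rev. E* **92**, 010102 (2015).

[5] D. Machado and R. Mulet, *Phys. Rev. E* **104**, 054303 (2021).

[6] T. Barthel, arXiv:1904.03312; S. Crotti, T. Barthel and A. Braunstein, arXiv:2411.19100.

[7] A. A. Gonchar, Zolotarev problems connected with rational functions, *Math. USSR Sbornik* **7**, 623 (1969).

[8] D. J. Newman, *Michigan Math. J.* **11**, 11 (1964).

[9] A. Pelizzola and M. Pretti, Variational approximations for stochastic dynamics on graphs, arXiv:1702.06822; G. Semerjian and M. Weigt, arXiv:cond-mat/0402451.

[10] R. J. Glauber, *J. Math. Phys.* **4**, 294 (1963).

[11] S. Kirkpatrick and D. Sherrington, *Phys. Rev. B* **17**, 4384 (1978); H. Sompolinsky and A. Zippelius, *Phys. Rev. Lett.* **47**, 359 (1981).

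[12] M. Kiemes and H. Horner, Dynamics of an Ising spin glass on the Bethe lattice, arXiv:0712.2658.

[13] N. Berger, C. Kenyon, E. Mossel and Y. Peres, *Probab. Theory Relat. Fields* **131**, 311 (2005).

[14] J. Ding, E. Lubetzky and Y. Peres, Mixing time of critical Ising model on trees is polynomial in the height, *Commun. Math. Phys.* **295**, 161 (2010).

[15] W. Götze and L. Sjögren, *J. Phys. C* **17**, 5759 (1984).

[16] K. B. Athreya and P. E. Ney, *Branching Processes* (Springer, 1972); N. H. Bingham and R. A. Doney, *Adv. Appl. Probab.* **6**, 711 (1974).

[17] P. M. Bleher, J. Ruiz and V. A. Zagrebnov, *J. Stat. Phys.* **79**, 473 (1995); R. Pemantle and Y. Peres, *Ann. Probab.* **38**, 184 (2010).

[18] B. von Bahr and C.-G. Esseen, *Ann. Math. Statist.* **36**, 299 (1965).
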